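# The First Minimum of the Validation Error in Linear Networks with Aligned Targets

Claude

*Autonomous unpublished manuscript*

We study the rule that stops training as soon as the validation error begins to rise, for single layer linear networks trained by gradient flow on a finite Gaussian sample. The target is assumed to be *aligned* with the inputs: the weights to be learned are at least as large along strong principal components as along weak ones. Denoising under white noise is an example. We prove a correlation inequality for sample eigenvectors, which shows that the bias term of the average validation error is completely monotone in time for every network size and sample size. We then let both sizes grow proportionally, with a fixed limiting spectrum. For every ratio of the sizes and every noise level, the limiting excess error at a time when it is not decreasing is at most 4/3 of its value at any later time. For finite networks, the average curve satisfies such a bound with a constant that depends only on the signal-to-noise ratio. If that ratio is bounded, the constant for the first minimum tends to 9/8 as the best excess error becomes small relative to the noise. No constant below 9/8 is possible, and without alignment there is no constant at all.

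## 1 Introduction

The simplest use of a validation set is to stop at the first increase of the validation error. This is safe only if an increase says something about the entire future of the curve. Baldi and Chauvin (1991) examined the question in a linear denoising network whose population, training, and validation covariances share their eigenvectors. They found that several local minima can occur, and suggested that the first one is generally the deepest. They also asked for a theory of the curve averaged over samples, for the effect of finite sample size, and for an extension to general input/output associations.

A rise followed by a second descent has since been observed in deep networks (Nakkiran *et al.* 2020). In linear networks, it can be produced by components that are learned at different speeds (Heckel and Yilmaz 2021). Even the bias term can be nonmonotone when the target lies along weak input directions (Amari *et al.* 2021). Much is now known about the *value* of the error at a given time. There are exact limiting formulas (Bodin and Macris 2022), dimension-free approximations (Cheng 2026), and finite sample bounds that are tight up to constants (Kim *et al.* 2026). For isotropic random targets, the error decouples along the sample eigenvectors, and a well chosen stopping time nearly matches ridge regression (Ali *et al.* 2019). These results do not bound what can be lost by stopping at the first minimum.

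Here we give such a bound for all aligned targets. It covers the regime in which there are about as many examples as inputs and the sample eigenvectors are far from those of the population. A closely related notion of alignment was used by Wu and Xu (2020) for ridge regression. The main obstacle is that the modes of a nonisotropic problem are coupled, and a small but fast coupling term can determine the sign of the slope. We show that, on average, all these terms have the same sign.

Section 2 describes the model. Section 3 states the results and their limitations. The proofs are in the Appendix.

## 2 Formal Setting

**2.1 Finite Samples.** The inputs $x\in\mathbb R^n$ are centered Gaussian. Their covariance $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$ and eigenvectors $e_i$. The targets, of any dimension, are $W^*x$ plus independent centered Gaussian noise of total variance $\sigma^2$. The weight matrix starts at $W^0$ and is trained on $T$ independent examples $(x_p,y_p)$ by

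$$\dot W=\frac1T\sum_p (y_p-Wx_p)x_p^\top \tag{2.1}$$

Averaged over the training sample and an independent validation sample, the validation error at time $t$ is $\sigma^2+R(t)$, where

$$R(t)=\mathbb E\,\|(W(t)-W^*)\Sigma^{1/2}\|_F^2$$

is the *excess error*.

Let $\hat\Sigma$ be the sample covariance, with eigenvalues $\mu_1\ge\dots\ge\mu_n\ge0$ and eigenvectors $u_j$, chosen uniformly at random within each eigenspace. For a matrix $M$, we write $M_{jk}=u_j^\top Mu_k$. Let $\pi_i$ be the mean of $\|(W^*-W^0)e\|^2$ over the unit vectors $e$ in the eigenspace of $\lambda_i$, and put $\Pi=\sum_i\pi_ie_ie_i^\top$.

By symmetry, $\mathbb E[e^{-t\hat\Sigma}\Sigma e^{-t\hat\Sigma}]$ is scalar on each eigenspace of $\Sigma$. Solving equation 2.1 therefore gives $R=B+V$, with bias and variance

$$B(t)=\mathbb E\sum_{j,k}F_{jk}e^{-(\mu_j+\mu_k)t},\qquad V(t)=\frac{\sigma^2}{T}\,\mathbb E\sum_{\mu_j>0}\Sigma_{jj}\frac{(1-e^{-\mu_jt})^2}{\mu_j} \tag{2.2}$$

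Here

$$F_{jk}=\mathbb E_\mu[\Pi_{jk}\Sigma_{jk}] \tag{2.3}$$

and $\mathbb E_\mu$ denotes expectation given the sample eigenvalues. The matrix $F$ is positive semidefinite by the Schur product theorem. It is diagonal when all the $\pi_i$ are equal, but not in general.

**2.2 Aligned Targets.** We call the problem *aligned* if

$$\pi_1\ge\pi_2\ge\dots\ge\pi_n \tag{2.4}$$

For instance, let the input be a Gaussian signal plus white Gaussian noise of variance $\nu$, let the target be the signal, and take $W^0=0$. Then $\pi_i=(1-\nu/\lambda_i)^2$, so the problem is aligned for every signal covariance. Another example, with $W^0=0$, is a fixed regression vector whose coefficients decrease in magnitude along the principal components. Averaging over independent centered initial weights of equal variance adds a constant to the $\pi_i$, and so preserves alignment.

**2.3 Large Networks.** In the large network limit, $T\to\infty$, the $\lambda_i$ remain in a compact subinterval of $(0,\infty)$, and $\sigma^2$ tends to a positive limit. We assume that

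$$\frac1T\sum_i\delta_{\lambda_i}\to\gamma\ \text{ weakly},\qquad T\pi_i=\pi(\lambda_i) \tag{2.5}$$

where $\gamma$ is a finite nonzero measure and $\pi$ is a continuous nonnegative function. The mass of $\gamma$ is the limit of $n/T$, and may equal 1. Alignment now means that $\pi$ is nondecreasing. The denoising problem has this form once its error is divided by $T$.

## 3 Validation Analysis

**Main result.** *Assume that the problem is aligned.*

1. *For every $n$, $T$, and $\Sigma$, all the coefficients $F_{jk}$ are nonnegative. Hence $B$ is completely monotone: $(-1)^pB^{(p)}\ge0$ for every $p\ge0$.*

2. *In the large network limit, $R$ converges to a curve $R_\infty$. If $\dot R_\infty(t)\ge0$, then*
$$R_\infty(t)\le\tfrac43R_\infty(t')\quad\text{for every }t'>t \tag{3.1}$$
*The excess population error of a single training run and its time derivative converge in probability to $R_\infty$ and $\dot R_\infty$, uniformly on bounded time intervals.*

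3. *For finite $n$ and $T$, let $\sigma>0$ and $S=R(0)/\sigma^2$. If $\dot R(t)\ge0$ and $t'>t$, then*
$$R(t)\le C_0(1+S)R(t') \tag{3.2}$$
*with an absolute constant $C_0$. Moreover, for every $\varepsilon>0$ and $S_0$ there is a $\rho_0>0$, depending on nothing else, such that*
$$R(t)\le(\tfrac98+\varepsilon)R(t') \tag{3.3}$$
*whenever, in addition, $S\le S_0$ and $V(t')\le\rho_0\sigma^2$.*

*The constants in equations 3.1 and 3.3 cannot be replaced by a number below 9/8. Without alignment, no constants make equations 3.1–3.3 valid.*

To apply this to the stopping rule, let $t^{\rm first}$ be the infimum of the times at which the slope is positive. The curve does not increase before that time. Thus, whenever $t^{\rm first}$ is finite,

$$R_\infty(t^{\rm first})\le\tfrac43\inf_tR_\infty(t)$$

Equation 3.1 also applies at local maxima. A second descent can therefore remove at most one quarter of the excess error present at the preceding peak. This bound does not depend on the condition number, the noise level, or the ratio $n/T$.

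Statement 3 is uniform in the dimension and the spectrum, so it allows $n\gg T$ and arbitrarily separated time scales. For $S\le S_0$, it gives the factor $9/8+\varepsilon$ at the first minimum whenever $\inf R<\rho_0\sigma^2$. It concerns the average curve, and makes no claim about individual runs of a small network. Statement 1 shows in particular that, without noise, an aligned problem never overtrains on average.

We bound the depth of the minima because their uniqueness cannot be expected. In fact, the uniqueness asserted in part 2 of the main result of Baldi and Chauvin (1991) does not hold as stated. In their notation, take $\lambda=(100,1)$, $\nu=(0,0)$, $\nu'=(5,0.1)$, $\eta=1/200$, and $W^0=0$. Their equation 2.21 gives

| $k$ | 0 | 4 | 8 | 478 | $\infty$ |
|---|---|---|---|---|---|
| $E^V$ | 101 | 5.75 | 5.89 | 5.09 | 5.10 |

There are two minima, and this persists for small positive $\nu_i$. The step that fails is their equation 4.11, which requires equal rates.

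## 4 Conclusion

For linear networks with Gaussian data and aligned targets, the first minimum of the average validation error need not be the deepest, but its excess error is within a bounded factor of the best. For large networks, the worst factor lies between 9/8 and 4/3. We have not determined its exact value, and we do not know whether the dependence on $S$ in equation 3.2 can be removed. The proof of statement 1 relies on the Gaussian law. Other input distributions and multilayer networks would require further ideas.

## Appendix: Mathematical Proofs

### A.1 The Sign of the Couplings

Put $U_{ij}=e_i^\top u_j$. When $\Sigma=I$, the matrix $U$ is Haar distributed and independent of the sample eigenvalues. The Gaussian likelihood ratio then shows that, for general $\Sigma$, the conditional density of $U$ is proportional to

$$\exp\Big(\sum_{i,j}a_ib_jU_{ij}^2\Big) \tag{A.1}$$

with $a_i=-T/(2\lambda_i)$ and $b_j=\mu_j$. Statement 1 follows from the next lemma.

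**Lemma 1.** *Let $a,b,f,h$ be nonincreasing sequences, and let $U$ have density A.1 on the orthogonal group. Put $P=U^\top{\rm diag}(f)U$ and $Q=U^\top{\rm diag}(h)U$. Then their entries satisfy $\mathbb E[P_{jk}Q_{jk}]\ge0$ for $j\ne k$.*

The proof uses the eigenvector flow of Bourgade and Yau (2017), with polarized forms of the observables of Bourgade *et al.* (2020) and Benigni (2021). The comparison with independent particles is modeled on those for exclusion processes (Liggett 1985) and inclusion processes (Giardinà *et al.* 2010).

*Proof.* By continuity, it suffices to treat strictly decreasing $a$ and almost every $b$. Let $Z_s$ be a symmetric matrix Brownian motion started at ${\rm diag}(a)$, with off-diagonal variances $s$ and diagonal variances $2s$. Given that $Z_{1/2}$ has eigenvalues $b$, its eigenvectors have law A.1, up to signs that play no role.

We use Theorem 2.3 of Bourgade and Yau (2017). The eigenvalues $b_1(s)>\dots>b_n(s)$ never meet. Given their whole path, the eigenvectors form a diffusion with generator

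$$\frac12\sum_{j<k}c_{jk}(s)D_{jk}^2,\qquad c_{jk}=(b_j(s)-b_k(s))^{-2}$$

where $D_{jk}u_j=u_k$, $D_{jk}u_k=-u_j$, and the other columns are fixed. We prove the inequality conditionally on the path.

Since $\frac12D_{jk}^2P_{jj}=P_{kk}-P_{jj}$, the means $p_j=\mathbb EP_{jj}$ satisfy $\dot p_j=\sum_{k\ne j}c_{jk}(p_k-p_j)$. The differences $\delta_j=p_j-p_{j+1}$ then satisfy, for some continuous functions $C_j$,

$$\dot\delta_j=-C_j\delta_j+\sum_{k<j}(c_{jk}-c_{j+1,k})(p_k-p_j)+\sum_{k>j+1}(c_{j+1,k}-c_{jk})(p_{j+1}-p_k)$$

The rates decrease with distance, so this linear system in the $\delta_j$ has nonnegative off-diagonal coefficients. Hence $p_j$ remains nonincreasing in $j$. The same holds for $q_j=\mathbb EQ_{jj}$.

For $j\ne k$, define

$$\Phi^-_{jk}=P_{jj}Q_{kk}+P_{kk}Q_{jj}-2P_{jk}Q_{jk},\qquad \Phi^+_{jk}=\Phi^-_{jk}+6P_{jk}Q_{jk}$$

and put $\Phi^+_{jj}=2P_{jj}Q_{jj}$. We have $D_{jk}P_{jj}=2P_{jk}=-D_{jk}P_{kk}$ and $D_{jk}P_{jk}=P_{kk}-P_{jj}$. Also, $\Phi^\pm_{jk}$ is a quadratic form in $u_j$. For distinct $j,k,l$, it follows that

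$$\tfrac12D_{jl}^2\Phi^\pm_{jk}=\Phi^\pm_{lk}-\Phi^\pm_{jk},\qquad D_{jk}\Phi^-_{jk}=0$$

$$\tfrac12D_{jk}^2\Phi^+_{jk}=3(\Phi^+_{jj}+\Phi^+_{kk}-2\Phi^+_{jk}),\qquad \tfrac12D_{jk}^2\Phi^+_{jj}=2(\Phi^+_{jk}-\Phi^+_{jj})$$

Let $\mathcal A_m$ be the generator of two unlabeled particles, each jumping from $j$ to $l$ at rate $c_{jl}$, except that the rate of jumping onto the other particle is multiplied by $m$. Then $\mathbb E\Phi^+$ evolves under $\mathcal A_3$, and $\mathbb E\Phi^-$ evolves under $\mathcal A_0$ on pairs of distinct sites. The function $\Phi^0_{jk}=p_jq_k+p_kq_j$ evolves under $\mathcal A_1$. All three have the same initial values.

The function $(\mathcal A_{m+1}-\mathcal A_m)\Phi^0$ vanishes for $j=k$. For $j\neq k$ it equals

$$2c_{jk}(p_j-p_k)(q_j-q_k)\ge0$$

Thus $\mathbb E\Phi^+-\Phi^0$ and $\Phi^0-\mathbb E\Phi^-$ start at zero and evolve under Markov generators with nonnegative sources. Both remain nonnegative, and their sum is $6\,\mathbb E[P_{jk}Q_{jk}]$. ∎

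### A.2 Two Identities

The coefficients satisfy

$$\sum_kF_{jk}=\mathbb E_\mu(\Pi\Sigma)_{jj} \tag{A.2}$$

$$T(\mu_j-\mu_k)F_{jk}=\mathbb E_\mu[(\Pi\Sigma)_{jj}\Sigma_{kk}-\Sigma_{jj}(\Pi\Sigma)_{kk}] \tag{A.3}$$

The first is matrix multiplication. For the second, let $Y_{il}$ rotate rows $i$ and $l$ of $U$, so that $Y_{il}U_{ij}=U_{lj}$ and $Y_{il}U_{lj}=-U_{ij}$. Integration by parts in the density A.1 gives

$$T(\lambda_i-\lambda_l)\,\mathbb E_\mu[\varphi\, e_i^\top\hat\Sigma e_l]=-\lambda_i\lambda_l\,\mathbb E_\mu[Y_{il}\varphi]$$

Take $\varphi=U_{ij}U_{lk}\Pi_{jk}$ and sum over $i\ne l$. The left side becomes $T(\mu_k-\mu_j)F_{jk}$. On the right,

$$Y_{il}\varphi=(U_{lj}U_{lk}-U_{ij}U_{ik})\Pi_{jk}+(\pi_i-\pi_l)(U_{ij}U_{ik}U_{lj}U_{lk}+U_{ij}^2U_{lk}^2)$$

All terms except $(\pi_i-\pi_l)U_{ij}^2U_{lk}^2$ cancel by antisymmetry in $i,l$. This proves equation A.3.

### A.3 Comparing Two Times

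Both the conditional curves and their limits have the form

$$R(t)=\iint e^{-(\mu+\mu')t}F(d\mu,d\mu')+\sigma^2\int_{\mu>0}\frac{(1-e^{-\mu t})^2}{\mu}\tau(d\mu) \tag{A.4}$$

Here $F$ and $\tau$ are finite nonnegative measures with compact support. The measure $F$ is symmetric and positive semidefinite, and $F=\tau(d\mu)F_\mu(d\mu')$ on $\mu>0$.

The variance has zero slope at $t=0$. Hence $\dot R(0)\ge0$ forces the bias to be constant, and the claimed bounds are then trivial. We therefore fix $0<t<t'$ and put $\Delta=t'-t$.

We shall find a $\theta\ge0$ for which $R(t)+\theta\dot R(t)-cR(t')$ is nonpositive, or nearly so. For $N\in\{2,3\}$, put

$$c=\frac{N^2}{N^2-1},\qquad \ell=\frac N{N+1},\qquad A=\frac{2(N+1)}{N-1}$$

Thus $(c,\ell,A)$ is $(\frac43,\frac23,6)$ or $(\frac98,\frac34,4)$. Define the following functions of $\mu$:

$$r=e^{-\mu t},\quad a=1-r,\quad b=1-e^{-\mu\Delta},\quad g=\theta\mu-\ell b,\quad X=\sigma^{-2}\!\int e^{-\mu't}F_\mu(d\mu')$$

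**Lemma 2.** *For every $\theta\ge0$,*

$$R(t)+\theta\dot R(t)-cR(t')\le\sigma^2\int_{\mu>0}\Psi\,\frac{\tau(d\mu)}\mu \tag{A.5}$$

*where $\Psi=2gr(a-\mu X)-(c-1)(a+Nrb)^2$. Moreover:*

*(a) If $g\le0$ and $X\le A\theta$, then $\Psi\le0$.*

*(b) If $g\ge0$ and $X\ge\Gamma r$ with $\Gamma\ge0$, then $\Psi\le\frac12\,[g-2(c-1)\Gamma\mu]_+$.*

*Proof.* A pair $(\mu,\mu')$ contributes

$$-r(\mu)r(\mu')\Big[g(\mu)+g(\mu')+c\big(b(\mu)-\tfrac1N\big)\big(b(\mu')-\tfrac1N\big)\Big]$$

to the bias part of the left side of equation A.5. The last term can be dropped because $F$ is positive semidefinite. Since $g(0)=0$, the rest integrates to $-2\sigma^2\int_{\mu>0}grX\,d\tau$. The variance contributes $\sigma^2/\mu$ times

$$a^2+2\theta\mu ra-c(a+rb)^2=2gra-(c-1)(a+Nrb)^2$$

This proves equation A.5.

For (a), put $\beta=\theta\mu$. Maximizing over $\beta$ and using $A\ell^2=2c$ gives

$$\begin{aligned}\Psi&\le2Ar\beta(\ell b+a/A-\beta)+a^2-c(a+rb)^2\\&\le crb^2+\ell\,arb+\Big(1+\frac1{2A}\Big)a^2-c(a+rb)^2\end{aligned}$$

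This is nonpositive, because $(a+rb)^2\ge a^2+arb+rb^2$, $\ell\le c$, and $1+1/(2A)\le c$.

For (b), let $g_1=\min\{g,2(c-1)\Gamma\mu\}$. Then $2g_1r(a-\Gamma\mu r)\le(c-1)a^2$, while $2(g-g_1)ra\le(g-g_1)/2$. ∎

### A.4 Large Networks

**The limiting curve.** Define

$$M(\omega)=\omega+\int\lambda\,d\gamma-\int\frac{\lambda^2\,d\gamma}{\lambda-\omega}$$

For $z>0$, let $\kappa=\kappa(z)$ be the positive solution of $M(-\kappa)=-z$. We use two standard facts.

- For deterministic matrices $J$ of bounded trace norm, ${\rm tr}\,J[z(\hat\Sigma+z)^{-1}-\kappa(\Sigma+\kappa)^{-1}]\to0$ almost surely (Rubio and Mestre 2011).
- The function $\omega(\zeta)=-\kappa(-\zeta)$ extends analytically to the upper half plane and continuously to $(0,\infty)$. Its boundary values $\omega_\mu$ satisfy $M(\omega_\mu)=\mu$ on $\Omega=\{\mu>0:{\rm Im}\,\omega_\mu>0\}$ (Silverstein and Choi 1995).

By the first fact, the measures $T^{-1}\sum_j\Sigma_{jj}\delta_{\mu_j}$ and $\sum_j(\Pi\Sigma)_{jj}\delta_{\mu_j}$ converge weakly, almost surely. Their limits $\tau$ and $q$ are compactly supported, and satisfy $q\le(\max\pi)\tau$ and

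$$1+\int\frac{d\tau}{z+\mu}=\frac\kappa z,\qquad \int\frac{dq}{z+\mu}=\frac\kappa z\int\frac{\lambda\pi\,d\gamma}{\lambda+\kappa} \tag{A.6}$$

The measures $\mathbb E\sum F_{jk}\delta_{(\mu_j,\mu_k)}$ are nonnegative by Lemma 1 and tight by equation A.2. Every limit point $F$ has marginals $q$. By equation A.3, it also satisfies

$$(\mu-\mu')F=q\otimes\tau-\tau\otimes q \tag{A.7}$$

These properties determine $F$. Hence $R$ converges to a curve $R_\infty$ of the form A.4.

For a single run, consider the event that the input matrix has operator norm at most $C\sqrt T$ and the noise matrix has Frobenius norm at most $C\sqrt T$. For large $C$, its complement has exponentially small probability, and the error grows only polynomially in these norms. On this convex event and for bounded times, the error is an $O(T^{-1/2})$-Lipschitz function of the underlying standard Gaussian variables, and its first two time derivatives are bounded. Gaussian concentration gives convergence at each time. The derivative bounds then give uniform convergence of the error and of its slope.

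**An explicit formula.** We shall repeatedly use

$$\frac{M(\omega)-M(\omega')}{\omega-\omega'}=1-\int\frac{\lambda^2\,d\gamma}{(\lambda-\omega)(\lambda-\omega')} \tag{A.8}$$

For $\mu\in\Omega$, put $D_\mu(\lambda)=|\lambda-\omega_\mu|^2$ and $d\Lambda_\mu=\lambda^2d\gamma/D_\mu$. Taking $\omega'=\bar\omega_\mu$ shows that $\Lambda_\mu$ is a probability measure. It is a weighted form of the overlap kernel of Ledoit and Péché (2011). Taking $\omega'=-\kappa$ and imaginary parts gives

$$s_z(\mu):=\frac{|\omega_\mu+\kappa|^2}{\mu+z}=\Big(\int\frac{d\Lambda_\mu}{\lambda+\kappa}\Big)^{-1} \tag{A.9}$$

Stieltjes inversion in equation A.6 shows that $\tau$ is carried by $\Omega\cup\{0\}$, and that $dq/d\tau=\int\pi\,d\Lambda_\mu$ on $\Omega$. Equations A.6 and A.7 then give, for $\tau$-almost every $\mu>0$,

$$\int\frac{z+\mu}{z+\mu'}F_\mu(d\mu')=\frac\kappa z\int\Big(1-\frac{D_\mu(\lambda)}{\lambda(\lambda+\kappa)}\Big)\pi\,d\Lambda_\mu$$

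This identity extends analytically in $z$. Letting $z\to-\mu$ vertically yields

$$F_\mu\{\mu\}=\frac{|\omega_\mu|^2}{\mu}\int\frac{\pi}{\lambda}\,d\Lambda_\mu$$

Combining the last two formulas, we obtain

$$p_z(\mu):=\int\frac z{z+\mu'}F_\mu(d\mu')+\frac\mu{z+\mu}F_\mu\{\mu\}=s_z(\mu)\int\frac{\pi\,d\Lambda_\mu}{\lambda+\kappa} \tag{A.10}$$

We use the right side to define $p_z$ on all of $\Omega$.

**Lemma 3.** *The function $p_z$ is nondecreasing on $\Omega$. For $\tau$-almost every $\mu>0$,*

$$p_z(\mu)\le(2+4z/\mu)\,F_\mu\{0,\mu\}$$

*Proof.* We use the following single crossing principle. Suppose a signed measure is nonpositive to the left of some point and nonnegative to its right. If its total mass is nonnegative, then it gives a nonnegative integral to every nonnegative nondecreasing function.

Let $\mu'<\mu$ belong to $\Omega$. For the pair $\omega_\mu,\omega_{\mu'}$, the integral in equation A.8 has modulus at most 1 by Cauchy–Schwarz, as in Biane (1997). Hence ${\rm Re}\,\omega_\mu\ge{\rm Re}\,\omega_{\mu'}$, and $D_{\mu'}-D_\mu$ is affine and nondecreasing. The principle applies to $\Lambda_\mu-\Lambda_{\mu'}$, and equation A.9 gives $s_z(\mu)\ge s_z(\mu')$.

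Next consider the two probability measures $s_z\,d\Lambda/(\lambda+\kappa)$ at $\mu$ and $\mu'$. Their difference has the sign of

$$s_z(\mu)D_{\mu'}(\lambda)-s_z(\mu')D_\mu(\lambda)$$

This function is convex. At $\lambda=-\kappa$ it equals $s_z(\mu)s_z(\mu')(\mu'-\mu)<0$. The principle applies again and gives $p_z(\mu)\ge p_z(\mu')$.

For the second claim, let $0<z_1<z$ and $\kappa_1=\kappa(z_1)$. By equation A.6, $\kappa$ is increasing. Equation A.8 therefore shows that the measure $\lambda^2d\gamma/(\lambda+\kappa_1)^2$ has mass at most 1. Subtract it from $\Lambda_\mu$. The difference has the sign of $(\lambda+\kappa_1)^2-D_\mu(\lambda)$, which is affine and negative at $-\kappa_1$. Applying the principle to the function $(\lambda+\kappa_1)/(\lambda+\kappa)$ gives

$$1-\frac{\kappa-\kappa_1}{s_z}\ge1-\frac{z-z_1}{\kappa-\kappa_1}$$

Thus $\kappa-\kappa_1\le\sqrt{zs_z}$. The triangle inequality in equation A.9 now gives

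$$\sqrt{s_z}\,\big(\sqrt{\mu+z}-\sqrt z\big)\le\sqrt{s_{z_1}(\mu+z_1)}$$

By equation A.10, $p_z\le(s_z/s_{z_1})p_{z_1}$, and $p_{z_1}\to F_\mu\{0,\mu\}$ as $z_1\to0$. The limiting factor is at most $(\sqrt{\mu+z}+\sqrt z)^2/\mu\le2+4z/\mu$. ∎

**Proof of equation 3.1.** Take $N=2$, $p=p_{1/t}/\sigma^2$, and $y=\mu t$. Since $F_\mu\ge0$ and $e^{-x}\le1/(1+x)$, Lemma 3 gives

$$\frac{y}{2y+4}\,rp\le X\le p \tag{A.11}$$

Choose

$$\theta=\sup_{\mu\in\Omega}\min\Big\{\frac{p(\mu)}6,\frac{2b(\mu)}{3\mu}\Big\}\le\frac23\Delta$$

The function $p$ is nondecreasing and $b/\mu$ is decreasing. Consequently $g<0$ implies $p\le6\theta$, and $g>0$ implies $p\ge6\theta$.

If $g<0$, then $\Psi\le0$ by Lemma 2(a). If $g=0$, this is immediate. Suppose then that $g>0$, so that $X\ge\Gamma r$ with $\Gamma=3\theta y/(y+2)$.

If $y\ge2$, then $\Gamma\ge3\theta/2$, and Lemma 2(b) gives $\Psi\le0$.

If $y<2$, put $\beta=\theta\mu$. Since $a/r=e^y-1\le3.2y$, we have $\mu X\ge\frac34\beta yr\ge\beta a/5$. Also

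$$b\ge\frac{\mu\Delta}{1+\mu\Delta}\ge\frac{3\beta}{2+3\beta}$$

which implies $g\le\beta b$. Therefore $g(1-\beta/5)\le\frac54b$. Using $(a+2rb)^2\ge8arb$, we conclude that

$$\Psi\le\tfrac52arb-\tfrac83arb\le0$$

Thus $R_\infty(t)+\theta\dot R_\infty(t)\le\frac43R_\infty(t')$, which proves statement 2. ∎

### A.5 Finite Networks

Rescale so that $\sigma^2=1$. Put $z=1/t'$, $\rho=V(t')$, and $\alpha_i=1-\mathbb E\,e_i^\top e^{-t'\hat\Sigma}e_i$. The Cauchy–Schwarz and Jensen inequalities give

$$\rho\ge\frac1T\sum_i\alpha_i^2,\qquad B(t')\ge\sum_i\pi_i\lambda_i(1-\alpha_i)^2,\qquad B(t)\ge\sum_i\pi_i\lambda_ie^{-2\lambda_it} \tag{A.12}$$

If $\rho T\le1/400$, then $B(t')\ge\frac89B(0)\ge\frac89B(t)$. Since $V$ increases, $R(t)\le\frac98R(t')$. We may therefore assume $T>1/(400\rho)$.

Fix $0<\eta\le1/100$. Until the final paragraph, $\rho$ is sufficiently small in terms of $\eta$, so that $T$ is large. The letter $C$ denotes constants depending only on $\eta$.

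**Splitting the spectrum.** We separate strong and weak components, following Bartlett *et al.* (2020). The normalized $T\times T$ Gram matrix is $K=\sum_i\lambda_if_if_i^\top$, with independent $f_i\sim N(0,I/T)$. For $\mu_j>0$, its corresponding unit eigenvector $\phi_j$ satisfies

$$\mu_jU_{ij}^2=\lambda_i(\phi_j^\top f_i)^2 \tag{A.13}$$

Let $\xi>0$ solve $\xi=z+\frac2T\sum_i\min(\lambda_i,\xi)$. Fewer than $T/2$ of the $\lambda_i$ exceed $\xi$. Let $y$ be the component of $f_i$ orthogonal to all other $f_l$ with $\lambda_l>\xi$. From $1-e^{-x}\ge x/(1+x)$ and Cauchy–Schwarz,

$$\alpha_i\ge\lambda_i\,\mathbb Ef_i^\top(K+z)^{-1}f_i\ge\frac{\lambda_i(\mathbb E|y|^2)^2}{\mathbb E\,y^\top(K+z)y}\ge\frac{\lambda_i}{4(3\lambda_i+\xi)}$$

Hence $\sum_i\min(1,\lambda_i/\xi)^2\le256\rho T$. Define

$$H=\{i:\lambda_i>\eta\xi/128\},\qquad \nu=\frac1T\sum_{i\notin H}\lambda_i,\qquad \zeta=\nu+z$$

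For small $\rho$, it follows that

$$|H|\le C\rho T\le T/4,\qquad \xi\le4\zeta,\qquad \sum_{i\notin H}\lambda_i^2\le C\rho T\zeta^2 \tag{A.14}$$

Put $K_0=\sum_{i\notin H}\lambda_if_if_i^\top$ and $K_H=\sum_{i\in H}f_if_i^\top$. A sum of squared independent standard Gaussians with nonnegative weights $w$ deviates from its mean by more than $2\|w\|_2\sqrt u+2\|w\|_\infty u$ with probability at most $2e^{-u}$ (Laurent and Massart 2000). Apply this with $u=4xT$ on a $1/4$-net of the sphere having at most $9^T$ points. We obtain

$$\mathbb P(\|K_0-\nu I\|>x\eta\zeta)\le2e^{-xT}\qquad(x\ge1) \tag{A.15}$$

The standard bound on the norm of a Gaussian matrix (Davidson and Szarek 2001) is

$$\mathbb P\big(\|K_H\|^{1/2}>1+\sqrt{|H|/T}+x\big)\le e^{-Tx^2/2} \tag{A.16}$$

Finally, let $y_i$ be the component of $f_i$ orthogonal to the $f_l$ with $l\in H\setminus\{i\}$. The variable $T|y_i|^2$ is chi-squared with at least $T-|H|$ degrees of freedom. Thus $\mathbb E|y_i|^{-4}\le C$ and $\mathbb P(|y_i|^2<1-\eta)\le e^{-T/C}$.

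**Choosing $\theta$.** For $d\ge0$, set

$$m=(1+\eta)(d+\nu)+\eta z,\qquad \theta=\frac{3(1-e^{-m\Delta})}{4m},\qquad \pi_*=\frac{4\theta}T$$

The graph of the decreasing function $\pi_*(d)$ meets the monotone polygonal path through $(0,0),(\lambda_n,\pi_n),\dots,(\lambda_1,\pi_1)$, continued vertically. Fix $d$ at an intersection. Then $\pi_i<\pi_*$ implies $\lambda_i\le d$, and $\pi_i>\pi_*$ implies $\lambda_i\ge d$.

Apply Lemma 2 with $N=3$, conditionally on the sample eigenvalues, and take expectations. Here $X(\mu_j)=TG_j/\mathbb E_\mu\Sigma_{jj}$, where $G_j=\sum_kF_{jk}e^{-\mu_kt}$. The function $g$ has the sign of $\mu-m$, and

$$|g|\le\theta|\mu-m|,\qquad \theta m\le1,\qquad \theta z\le1$$

**Modes with $\mu_j>m$.** Lemma 1 gives $G_j\ge F_{jj}r_j$. Since $\Psi$ is affine and decreasing in $X$, we may work inside the expectation, with weight $\Sigma_{jj}/T$ and $X=T\Pi_{jj}r_j$.

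Let $K_*=\sum_{\pi_i<\pi_*}\lambda_if_if_i^\top$. Equation A.13 gives $T\Pi_{jj}\ge4\theta(1-\|K_*\|/\mu_j)$. By Lemma 2(b), these modes contribute at most

$$\mathbb E\big[Y\,(\|K_*\|/m-1)_+\big],\qquad Y=\frac1T\,{\rm tr}\,\Sigma(\hat\Sigma+m)^{-1}$$

The $i$th term of the trace is

$$\frac{\lambda_i}{m+m\lambda_if_i^\top(K-\lambda_if_if_i^\top+m)^{-1}f_i}$$

It is at most $\lambda_i/m$. For $i\in H$, Cauchy–Schwarz with $y_i$ also bounds it by $(1+\|K_0\|/m)|y_i|^{-2}$. Therefore $\mathbb EY^2\le C$. Since $\|K_*\|\le d\|K_H\|+\|K_0\|$, equations A.15 and A.16 bound the total contribution by $Ce^{-T/C}$.

**Modes with $0<\mu_j\le m$.** Split $\pi_i$ into $\min(\pi_i,\pi_*)$ and $\pi_i^+=(\pi_i-\pi_*)_+$. Both sequences are aligned. Write $G_j=G_j^-+G_j^+$ accordingly. Lemma 1 and equation A.2 give

$$G_j^-\le\pi_*\mathbb E_\mu\Sigma_{jj},\qquad 0\le G_j^+\le\sum_i\pi_i^+\lambda_i\,\mathbb E_\mu U_{ij}^2$$

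By Lemma 2(a), these modes contribute at most $2\,\mathbb E\sum_j|g_j|r_jG_j^+$.

Let $m'=(1-3\eta)(d+\nu)-\eta z$. When $m'<\mu_j\le m$, we have $|g_j|\le6\eta$, so these terms total at most $12\eta B(t)$. For the others, use $|g|\le b\le2\mu/(\mu+z)$. They total at most

$$4\sum_i\pi_i^+\lambda_i\,\mathbb EI_i,\qquad I_i=\sum_{0<\mu_j\le m'}\frac{\mu_jr_jU_{ij}^2}{\mu_j+z}\le1$$

We claim that, for $\lambda_i\ge d$,

$$\mathbb EI_i\le C\rho\min\{1,(\lambda_it)^{-1}\}+Ce^{-T/C} \tag{A.17}$$

Remove the $i$th term, if present, from $K_0$ and from $\nu$, obtaining $K_{0,i}$ and $\nu_i$. Put $w_i=(K_{0,i}-\nu_i)y_i$. Multiplying $Ky_i=\lambda_i|y_i|^2f_i+K_{0,i}y_i$ by $\phi_j^\top$ gives

$$(\lambda_i|y_i|^2+\nu_i-\mu_j)\,\phi_j^\top f_i=(\nu_i-\mu_j)\,\phi_j^\top(f_i-y_i)-\phi_j^\top w_i$$

Except with probability $Ce^{-T/C}$, we have $|y_i|^2\ge1-\eta$ and $\|K_0-\nu I\|\le\eta\zeta$. Since $1/T\le\eta$, the coefficient on the left is then at least $\eta(\lambda_i+\nu)$ for $\mu_j\le m'$. Also $\zeta\le2(\mu_j+z)$, because $K\succeq K_0$. By equation A.13, the $j$th term of $I_i$ is at most

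$$C\,\frac{\lambda_i(\mu_j+z)r_j}{(\lambda_i+\nu)^2}\Big[\big(\phi_j^\top(f_i-y_i)\big)^2+\zeta^{-2}(\phi_j^\top w_i)^2\Big]$$

The fraction is at most $C\min\{1,(\lambda_it)^{-1}\}$, since $\mu_j+\eta z\le\lambda_i+\nu$ and $(\mu_j+z)r_j\le2/t$. Moreover, $\mathbb E|f_i-y_i|^2\le|H|/T$. By independence of $K_{0,i}$ and $y_i$, we also have $\mathbb E|w_i|^2\le\frac2T\sum_{l\notin H}\lambda_l^2$. Summing over $j$ and using equation A.14 proves equation A.17.

**Collecting the terms.** For $L\ge1$, we have $\min(1,1/x)\le1/L+e^{2L}e^{-2x}$. Also $e^{-T/C}\le C\rho^2$ and $\rho\le R(t')$. If $\dot R(t)\ge0$, the preceding bounds and equation A.12 therefore give

$$\big(1-12\eta-C\rho e^{2L}\big)R(t)\le\Big(\frac98+\frac{CS}L+C(1+S)\rho\Big)R(t')$$

Choosing $\eta$ small, then $L$ large, and then $\rho_0$ small proves equation 3.3.

Taking $\eta=1/100$ and $L=1$ proves equation 3.2 for $\rho$ below an absolute constant $\rho_1$. For $\rho\ge\rho_1$, statement 1 gives $R(t)\le S+V(t')\le(1+S/\rho_1)R(t')$. This completes the proof of statement 3. ∎

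### A.6 Lower Bounds

Take $\sigma^2=1$ and $\beta\ge\frac12$. Let $n_1$ eigenvalues equal $D$, with $T\pi_i=1/(4\beta^2)$. Let the other $n_2$ equal $\beta$, with $T\pi_i=1$, and let $n_1/n_2=1+\delta$ with $\delta>0$.

As $n/T\to0$, either for finite networks or after the large network limit, $\|\hat\Sigma-\Sigma\|\to0$. The curve $TR/n_2$ and its slope then tend to those of $(1+\delta)f_1+f_2$, where

$$f_1=\frac D{4\beta^2}e^{-2Dt}+(1-e^{-Dt})^2,\qquad f_2=\beta e^{-2\beta t}+(1-e^{-\beta t})^2$$

Both $S$ and $V(t')$ tend to zero.

Define $t_0$ by $e^{Dt_0}=2+D/(2\beta^2)$, and let $D\to\infty$. Then $t_0\to0$, $\dot f_1(t_0)\to2\beta^2$, and $\dot f_2(t_0)\to-2\beta^2$. The slope at $t_0$ is eventually positive, so the first minimum occurs before $t_0$.

On $[0,t_0]$, we have $f_1\ge D/(D+4\beta^2)\to1$ and $f_2\to\beta$. At $t'=\beta^{-1}\log(1+\beta)$, we have $f_1\to1$ and $f_2=\beta/(1+\beta)$. Letting $\delta\to0$, the ratio of the first minimum to $R(t')$ is asymptotically at least

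$$\frac{(1+\beta)^2}{1+2\beta}$$

For $\beta=\frac12$, the problem is aligned and this equals $9/8$. For larger $\beta$, the problem is not aligned, and the ratio is unbounded as $\beta\to\infty$. ∎

## References

Ali, A., Kolter, J. Z., and Tibshirani, R. J. 2019. A continuous-time view of early stopping for least squares regression. In *Proceedings of AISTATS*.

Amari, S., Ba, J., Grosse, R., Li, X., Nitanda, A., Suzuki, T., Wu, D., and Xu, J. 2021. When does preconditioning help or hurt generalization? In *Proceedings of ICLR*.

Baldi, P., and Chauvin, Y. 1991. Temporal evolution of generalization during learning in linear networks. *Neural Comp.* **3**, 589–603.

Bartlett, P. L., Long, P. M., Lugosi, G., and Tsigler, A. 2020. Benign overfitting in linear regression. *Proc. Natl. Acad. Sci. U.S.A.* **117**, 30063–30070.

Benigni, L. 2021. Fermionic eigenvector moment flow. *Probab. Theory Relat. Fields* **179**.

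Biane, P. 1997. On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.* **46**, 705–718.

Bodin, A., and Macris, N. 2022. Gradient flow in the Gaussian covariate model: Exact solution of learning curves and multiple descent structures. arXiv:2212.06757.

Bourgade, P., and Yau, H.-T. 2017. The eigenvector moment flow and local quantum unique ergodicity. *Commun. Math. Phys.* **350**, 231–278.

Bourgade, P., Yau, H.-T., and Yin, J. 2020. Random band matrices in the delocalized phase, I. *Commun. Pure Appl. Math.* **73**.

Cheng, C. 2026. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.

Davidson, K. R., and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1. North-Holland, Amsterdam.

Giardinà, C., Redig, F., and Vafayi, K. 2010. Correlation inequalities for interacting particle systems with duality. *J. Stat. Phys.* **141**, 242–263.

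Heckel, R., and Yilmaz, F. F. 2021. Early stopping in deep networks: Double descent and how to eliminate it. In *Proceedings of ICLR*.

Kim, J., Fu, H., Bartlett, P., Lee, J. D., and Wu, J. 2026. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Laurent, B., and Massart, P. 2000. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

Ledoit, O., and Péché, S. 2011. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields* **151**, 233–264.

Liggett, T. M. 1985. *Interacting Particle Systems.* Springer, New York.

Nakkiran, P., Kaplun, G., Bansal, Y., Yang, T., Barak, B., and Sutskever, I. 2020. Deep double descent: Where bigger models and more data hurt. In *Proceedings of ICLR*.

Rubio, F., and Mestre, X. 2011. Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.* **81**, 592–602.

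Silverstein, J. W., and Choi, S.-I. 1995. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* **54**, 295–309.

Wu, D., and Xu, J. 2020. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. In *Advances in Neural Information Processing Systems 33*.
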